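# A sharp tail threshold for learning Schrödinger potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which tail conditions allow a Schrödinger potential to be learned at the parametric rate from samples of the two endpoint laws. Suppose that the initial law has compact support, the reference kernel lies between multiples of $e^{-a_-|x-y|^2}$ and $e^{-a_+|x-y|^2}$, and the terminal density decays like $e^{-b|y|^2}$. The analysis of Belomestny, Naumov, Puchkin and Suchkov works under $b>8a_-$. We show that the true threshold is $b=(a_--a_+)/2$. Above it, the rate is $n^{-1/2}$ with no logarithms. Below it, the minimax rate is $n^{-b/(a_--a_+)+o(1)}$. The upper bound holds for arbitrary measurable kernels and depends only on the ratio $K(y)$ between the largest and smallest values of the kernel at $y$. We find the minimax fixed-point residual for every law of $K(Y)\ge2$. It is of order $n^{-1/2}$ exactly when $\mathbb E\sqrt{K(Y)}<\infty$.

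## 1 Introduction

A Schrödinger bridge is the process with prescribed initial law $\mu$ and terminal law $\nu$ that has the least relative entropy with respect to a reference Markov process. Let $q(x,y)$ be the transition density of the reference over the whole time interval. Belomestny, Naumov, Puchkin and Suchkov [3] describe the bridge by one positive function $g^\star$, which solves
$$
g=\mathcal C[g],\qquad \mathcal C[g](y)=\int\frac{q(x,y)}{D_g(x)}\,\mu(dx),\qquad D_g(x)=\int\frac{q(x,y)}{g(y)}\,\nu(dy).\tag{1.1}
$$
Given independent samples $X_1,\dots,X_N\sim\mu$ and $Y_1,\dots,Y_M\sim\nu$, they minimize an empirical version of the risk $\mathcal R(g)=\int\ell(g,\mathcal C[g])\,d\nu$.

In their model $\mu$ has compact support, $q$ has lower and upper Gaussian bounds with constants $a_-\ge a_+$, and $\nu$ has Gaussian tails with constant $b$. Their concentration theorem covers candidates $g\gtrsim e^{-a_{\mathcal G}|y|^2}$ when $b>4a_{\mathcal G}$. Their lower envelope for $g^\star$ has $a_{\mathcal G}=2a_-$, which leads to the condition $b>8a_-$. For the Gaussian kernel they obtain the rate $N^{-1/2}+M^{-1/2}$, up to a factor $\log^{d/2}\max(N,M)$ and iterated logarithms. They leave open both heavier tails and the error in $g^\star$ itself.

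In this paper we find how far the tail condition can be relaxed. The answer depends on how much $q(x,y)$ varies with the starting point $x$. If it varies by a factor $K(y)$, then a point $y$ contributes $\min\{1,\sqrt{K(y)/n}\}$ to the error, where $n=\min(N,M)$. Under Gaussian bounds, $K(y)$ can grow like $e^{(a_--a_+)|y|^2}$, and this produces the threshold.

**Contributions**

- For any measurable kernel, an exact empirical fixed point, computed after flattening the kernel in the far tail, has relative residual $\lesssim\mathbb E\min\{1,\sqrt{K(Y)/n}\}$ (Theorem 3.1). No smoothness, entropy bound or spectral gap is assumed.
- This bound is minimax optimal for every law of $K(Y)\ge2$ (Theorem 3.2).
- In the model of [3], both the risk $\mathcal R$ and the error in $g^\star$ are $O(n^{-1/2})$ when $b>(a_--a_+)/2$. For smaller $b$, we construct one fixed kernel for which no estimator of $g^\star$ beats $n^{-b/(a_--a_+)-o(1)}$, and our estimator attains this exponent (Theorem 3.3). The kernel also satisfies the Lipschitz condition of [3] whenever $a_-\le(d+1)a_+$.

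### 1.1 Related work

**Parametric rates.** Mena and Niles-Weed [12] proved the rate $n^{-1/2}$ for the quadratic entropic cost between sub-Gaussian laws. For bounded costs, Rigollet and Stromme [16] gave dimension-free rates, and González-Sanz and Hundrieser [8] proved limit theorems without smoothness. More recent finite-sample results treat the dependence on the regularization [9], the uniform norm via the Birkhoff–Hopf contraction [2], a discrete source with a sub-Gaussian target [7], and an Ornstein–Uhlenbeck reference [15].

In these papers the cost $-\log q$ is either bounded or has a specific form. Our parametric bound allows unbounded costs with no structure. It even covers bridges whose density with respect to $\mu\otimes\nu$ is not square integrable (Remark C.1).

**Lower bounds.** Belomestny [2] proves a two-point bound of order $n^{-1/2}$ for potentials. Leung, Okada and Wong [11] find minimax rates for the entropic cost and the coupling density with cost $|x-y|^p$. Their rates become slower than parametric when the regularization tends to zero with $n$, whereas ours do so for a fixed kernel. Like [11], we isolate an approximate $\ell_1$ functional and apply the moment matching method of [10, 5].

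**Tools.** The leave-one-out variance computation in Appendix B comes from the theory of algorithmic stability [4, 6]. Subtracting a product minorant from a Markov kernel is the classical splitting device [13]. Here it leads to a system resembling the quadratic vector equation of [1].

**Notations.** We write $\|\sigma\|$ for the total mass of $|\sigma|$, $Pf=\int f\,dP$, and $\mathbb B(x,r)$ for a closed ball. Throughout, $n=\min(N,M)$. The positive constants $c,C$ may change from line to line.

## 2 Estimator based on a flattened kernel

Let $\mu$ and $\nu$ be probability measures on measurable spaces $\mathcal X$ and $\mathcal Y$. The kernel $q$ is known, and we assume the following.

- **(H)** There are known measurable functions $q_-:\mathcal Y\to(0,\infty)$ and $K:\mathcal Y\to[1,\infty)$, and a known $\beta>0$, such that
$$q_-(y)\le q(x,y)\le K(y)\,q_-(y)\quad\text{on }\mathcal X\times\mathcal Y,\qquad \int K^{-1}d\nu\ge\beta .$$

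Since $\mathcal C[cg]=c\,\mathcal C[g]$, we measure the residual of (1.1) on a relative scale, as does the training algorithm of [3]. A positive function $g$ defines the Markov kernel $P_g(x,dy)=q(x,y)\nu(dy)/(g(y)D_g(x))$. Put
$$
\mathcal E(g)=\int\Big|\frac{\mathcal C[g]}{g}-1\Big|\,d\nu=\|\mu P_g-\nu\| .
$$
This is the total variation error in the terminal law of the bridge defined by $g$. If $D_g$ is not finite $\mu$-almost everywhere, we set $\mathcal E(g)=2$.

Let $c_0=1/144$ and $\mathcal Y_0=\{y:K(y)\le c_0\beta n\}$. We remove the dependence on $x$ outside $\mathcal Y_0$ by setting
$$
q^\circ(x,y)=\begin{cases}q(x,y),&y\in\mathcal Y_0,\\ K(y)\,q_-(y),&y\notin\mathcal Y_0.\end{cases}
$$
Let $\hat\mu,\hat\nu$ be the empirical measures of the first $n$ points of each sample. The estimator $\hat g$ is defined by
$$
\hat g(y)=\int\frac{q^\circ(x,y)}{\hat D(x)}\,\hat\mu(dx),\qquad \hat D(x)=\int\frac{q^\circ(x,y)}{\hat g(y)}\,\hat\nu(dy),\qquad\int\frac{d\hat\mu}{\hat D}=1.\tag{2.1}
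$$
A positive matrix has a diagonal scaling with prescribed positive marginals, unique up to a scalar [17]. This determines $\hat g$ and $\hat D$ at the sample points, and (2.1) extends them everywhere. Thus $\hat g$ has zero empirical residual for the kernel $q^\circ$, and $q_-\le\hat g\le Kq_-$.

## 3 Main results

**Theorem 3.1.** *There is an absolute constant $C$ such that, under (H), for all $N,M\ge1$,*
$$
\mathbb E\,\mathcal E(\hat g)\le C\int\min\Big\{1,\sqrt{\frac{K(y)}{\beta n}}\Big\}\,\nu(dy).
$$

*Sketch of proof.* The complete argument is in Appendix B. Subtracting $q_-$ from the kernel turns the empirical bridge into a killed Markov chain. The Green function of this chain is bounded pointwise by a multiple of $K$, however slowly the chain mixes. It controls how the potentials change when one observation is deleted. We then expand the residual to second order and bound each term by a leave-one-out argument. ∎

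**Theorem 3.2.** *Let $\kappa$ be any random variable with values in $[2,\infty)$, and let $\beta=\mathbb E\kappa^{-1}$. For every $N$ there are finite spaces, a kernel $q$ and a law $\nu$ satisfying (H), with $K(Y)$ stochastically dominated by $\kappa$, such that*
$$
\inf_{\tilde g}\sup_\mu\ \mathbb E\,\mathcal E(\tilde g)\ \ge\ c\,\beta^{3/2}\,\mathbb E\min\{1,\sqrt{\kappa/N}\}.
$$
*Here $c$ is an absolute constant, and the estimator $\tilde g$ may use $q$ and $\nu$.*

The proof is in Appendix C.1. Take $N=M=n$ and consider all models in which $K(Y)$ is dominated by $\kappa$. By the two theorems, the minimax residual is of order $\mathbb E\min\{1,\sqrt{\kappa/n}\}$, with constants depending only on $\beta$. By monotone convergence, **it is $O(n^{-1/2})$ if and only if $\mathbb E\sqrt\kappa<\infty$.**

### 3.1 Kernels with two-sided Gaussian bounds

We now take the assumptions of [3]. The laws $\mu,\nu$ on $\mathbb R^d$ have densities $\rho_0,\rho_T$. We list the Lipschitz condition separately because the upper bound does not use it.

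- **(Q)** $c_-e^{-a_-|x-y|^2}\le q(x,y)\le c_+e^{-a_+|x-y|^2}$ for all $x,y\in\mathbb R^d$.
- **(Lip)** $q$ is globally Lipschitz.
- **(R0)** $\rho_0$ is supported in $\mathcal X=\mathbb B(x_0,R_0)$, and $\rho_0\ge\rho_{0,-}>0$ on $\mathbb B(x_0,r_0)$.
- **(RT)** $c_T^-e^{-b_T^-|y|^2}\le\rho_T(y)\le c_T^+e^{-b|y|^2}$ for all $y$.
- **(L)** The loss $\ell$ vanishes on the diagonal and is Lipschitz on bounded sets.

The cost $-\log q$ is then bounded below and $\mu\otimes\nu$-integrable, so (1.1) has a solution, unique up to scale [14, Theorem 4.2]. The measure $\mu/D_{g^\star}$ is finite because $\inf_{\mathcal X}q(\cdot,y)>0$. We normalize $g^\star$ so that this measure has mass one. The estimation error is
$$
\operatorname{dist}(g,g^\star)=\inf_{c>0}\int\min\{1,|cg-g^\star|\}\,d\nu .
$$
Corollary A.2 shows that
$$
\operatorname{dist}(g,g^\star)\le C\,\mathcal E(g)\qquad\text{for every positive }g.\tag{3.1}
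$$

**Theorem 3.3.** *Let $\Delta=a_--a_+$.*

*(i) Assume (Q), (R0), (RT) and (L). Then for $n\ge3$,*
$$
\mathbb E\big[\mathcal E(\hat g)+\mathcal R(\hat g)+\operatorname{dist}(\hat g,g^\star)\big]\le
\begin{cases}C\,n^{-1/2},&b>\Delta/2,\\ n^{-b/\Delta}e^{C\sqrt{\log n}},&b\le\Delta/2,\end{cases}
$$
*where $C$ depends only on $d$ and the constants in the assumptions.*

*(ii) Fix $d\ge1$, $a_->a_+>0$ and $b>0$. There are a Markov transition density $q$ satisfying (Q) and constants in (R0) and (RT), with $b_T^-=b$, all independent of $N$ and $M$, such that for all large $n$,*
$$
\inf_{\tilde g}\ \sup_{\mu,\nu}\ \mathbb E\operatorname{dist}(\tilde g,g^\star)\ge
\begin{cases}c\,n^{-1/2},&b\ge\Delta/2,\\ n^{-b/\Delta}e^{-C\sqrt{\log n}},&b<\Delta/2.\end{cases}
$$
*The supremum is over laws satisfying (R0) and (RT). The same bound holds for $\mathcal E(\tilde g)$. The kernel satisfies (Lip) if $b\ge\Delta/2$ or $\Delta-b<da_+$, and in particular for every $b$ when $a_-\le(d+1)a_+$.*

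*Proof.* Part (ii) is proved in Appendix C.2. For (i), put $R=|x_0|+R_0$. Assumption (H) holds with
$$q_-(y)=c_-e^{-a_-(|y|+R)^2},\qquad K(y)q_-(y)=c_+e^{-a_+(|y|-R)_+^2}.$$
Then $K(y)\le Ce^{\Delta|y|^2+C|y|}$. By (RT), a fixed ball carries half of the mass of $\nu$, so $\beta$ can be taken constant.

If $b>\Delta/2$, then $\int\sqrt K\,d\nu\le C$, and Theorem 3.1 gives the bound on $\mathcal E$. Otherwise put $\epsilon=(\log n)^{-1/2}$ and $\theta=(1-\epsilon)b/\Delta\in[0,1/2]$. Since $\min\{1,\sqrt u\}\le u^\theta$,
$$
\mathbb E\,\mathcal E(\hat g)\le Cn^{-\theta}\int e^{-\epsilon b|y|^2+C|y|}dy\le n^{-\theta}e^{C/\epsilon}\le n^{-b/\Delta}e^{C\sqrt{\log n}}.
$$
Finally, $\hat g\le Kq_-\le c_+$ gives $D_{\hat g}\ge\beta$ and $\mathcal C[\hat g]\le c_+/\beta$. Hence $\mathcal R(\hat g)\le C\mathcal E(\hat g)$ by (L), and (3.1) completes the proof. ∎

The estimator satisfies the envelope condition (G) of [3] with $a_{\mathcal G}=2a_-$. For the Gaussian kernel of variance $T$ we have $\Delta=0$, so part (i) removes both the condition $b>4/T$ and the logarithmic factor from their rate. In that case one can take $K(y)\le Ce^{2R_0|y|/T}$. Theorem 3.1 therefore gives $\mathbb E\,\mathcal E(\hat g)=O(n^{-1/2})$ as soon as $\mathbb Ee^{R_0|Y|/T}<\infty$.

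## 4 Conclusion

For a general reference kernel, the half moment of $K(Y)$ decides whether the Schrödinger fixed-point equation can be solved from samples at the parametric rate. Under two-sided Gaussian bounds, the minimax exponent for both the relative residual and the potential is $\min\{1/2,\ b/(a_--a_+)\}$.

Three questions remain open. Our slow kernel is an explicit construction, and we do not claim that it is the heat kernel of a diffusion. When $b<\Delta/2$ and $\Delta-b\ge da_+$, the condition (Lip) may permit a faster rate. Lastly, our lower bounds do not cover the unnormalized risk $\mathcal R$, which gives exponentially small weight to errors in the tails.

## References

1. O. Ajanki, L. Erdős, T. Krüger. Quadratic vector equations on complex upper half-plane. *Mem. Amer. Math. Soc.* 261, 2019.
2. D. Belomestny. Uniform statistical convergence of empirical Sinkhorn potentials with exponential and polynomial dependence on the regularization parameter. arXiv:2608.29152.
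3. D. Belomestny, A. Naumov, N. Puchkin, D. Suchkov. Schrödinger bridge problem via empirical risk minimization. arXiv:2602.08374.
4. O. Bousquet, A. Elisseeff. Stability and generalization. *J. Mach. Learn. Res.* 2, 2002.
5. T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.
6. V. Feldman, J. Vondrák. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018.
7. T. Gonzalez, G. Mena. Statistical rates for entropic optimal transport in the discrete to subGaussian regime. arXiv:2609.26647.
8. A. González-Sanz, S. Hundrieser. Weak limits for empirical entropic optimal transport: beyond smooth costs. arXiv:2305.09745.
9. A. González-Sanz, M. Nutz, A. J. Stromme. Finite-sample bounds for regularized optimal transport. arXiv:2606.25947.
10. O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.
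11. P. K. Leung, R. Okada, S. L.-H. Wong. Minimax estimation in entropic optimal transport. arXiv:2612.36049.
12. G. Mena, J. Niles-Weed. Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. *NeurIPS*, 2019.
13. E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43, 1978.
14. M. Nutz. *Introduction to Entropic Optimal Transport.* Lecture notes, Columbia University, 2021.
15. A. Patarusau, N. Puchkin, K. Yakovlev. On approximation and estimation of Schrödinger potentials in a low-dimensional data model. arXiv:2611.36333.
16. P. Rigollet, A. J. Stromme. On the sample complexity of entropic optimal transport. arXiv:2206.13472.
17. R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly* 74, 1967.

## Appendix A. Stability of the Schrödinger system

**Lemma A.1.** *Let $k\ge1$ be a kernel. Let $\pi=B\,k\,(w\otimes v)$ and $\pi'=B'k\,(w'\otimes v')$ be probability measures, where $w,w',v,v'$ are probability measures and $B,B'>0$. Let $\epsilon$ be the sum of the $\|\cdot\|$-distances between the corresponding marginals of $\pi$ and $\pi'$. Then*
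$$\max(B,B')\,\|w-w'\|\le\epsilon,\qquad|B-B'|\le3\epsilon .$$

*Proof.* Assume $B'\ge B$, and identify measures with their densities relative to dominating measures. For $t>0$ put $U=\{w'>tw\}$ and $V=\{tB'v'<Bv\}$. The function $B'w'(x)v'(y)-Bw(x)v(y)$ is nonnegative on $U\times V^c$ and nonpositive on $U^c\times V$. Since $k\ge1$,
$$
\begin{aligned}
\epsilon/2&\ge(\pi'-\pi)(U\times\mathcal Y)-(\pi'-\pi)(\mathcal X\times V)\\
&=(\pi'-\pi)(U\times V^c)-(\pi'-\pi)(U^c\times V)\\
&\ge(B'w'-Bw)(U)-(B'v'-Bv)(V).
\end{aligned}\tag{A.1}
$$
For $t=1$, the last line is at least $B'\|w'-w\|/2$. This proves the first claim. By symmetry, also $B'\|v'-v\|\le\epsilon$.

If $B'>B$, take $t=\sqrt{B/B'}$, so that $V=\{v'<tv\}$. Then
$$(1-t)\,w(U^c)\le(w-w')(U^c)\le\frac{\epsilon}{2B'},\qquad(1-t)\,v(V)\le(v-v')(V)\le\frac{\epsilon}{2B'}.$$
In particular, $w'(U)\ge w(U)$ and $v'(V)\le v(V)$. Now (A.1) gives
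$$\epsilon/2\ge(B'-B)\big(1-w(U^c)-v(V)\big)\ge B'-B-(1+t)\epsilon.\qquad∎$$

**Corollary A.2.** *Under (Q), (R0) and (RT), inequality (3.1) holds.*

*Proof.* Take $q_-,K,\beta$ as in the proof of Theorem 3.3(i), and put $k=q/q_-$. We may assume that $D_g$ is finite $\mu$-almost everywhere. Then
$$\mu(dx)P_g(x,dy)=k(x,y)\,\frac{\mu(dx)}{D_g(x)}\,\frac{q_-(y)\nu(dy)}{g(y)}.$$
Both factors are finite measures, because $k\ge1$. So this coupling has the form in Lemma A.1, with $w$ proportional to $\mu/D_g$. For $g^\star$ the scalar is $\int(q_-/g^\star)\,d\nu\ge\beta$. The lemma therefore shows that $\bar g=\int q(x,\cdot)\,w(dx)\le c_+$ satisfies $|\bar g-g^\star|\le c_+\mathcal E(g)/\beta$.

Let $r=\mathcal C[g]/g$. For a suitable $c>0$ we have $cg=\bar g/r$. Hence $|cg-\bar g|\le2c_+|r-1|$ wherever $r\ge1/2$. The remaining set has $\nu$-measure at most $2\mathcal E(g)$. ∎

## Appendix B. Proof of Theorem 3.1

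All constants in this appendix are absolute. Let $\Phi$ be the integral in the theorem, and let $\beta_1=\int K^{-1}d\nu\in[\beta,1]$.

### Step 1: Reductions

Markov's inequality gives $\nu(K\ge1/(2\beta_1))\ge1/2$. If $n\beta\beta_1$ is bounded, then $\Phi$ is bounded below, and the claim follows from $\mathcal E\le2$. We may thus assume $n\beta\beta_1\ge C_0$ for a large constant $C_0$. Then $c_0\beta n\ge1$ and $n\beta_1\ge\sqrt{C_0n}$.

Let $P^\circ$ and $\mathcal E^\circ$ be the Markov kernel and the residual of $\hat g$, computed with $q^\circ$. Since $q\le q^\circ$, with equality on $\mathcal Y_0$, we have $P_{\hat g}(x,\cdot)\ge P^\circ(x,\cdot)$ on $\mathcal Y_0$. Hence $\|P_{\hat g}(x,\cdot)-P^\circ(x,\cdot)\|\le2P^\circ(x,\mathcal Y_0^c)$, and
$$\mathcal E(\hat g)\le3\mathcal E^\circ+2\nu(\mathcal Y_0^c)\le3\mathcal E^\circ+C\Phi .$$

Dividing $q^\circ$ and $\hat g$ by the same function of $y$ does not change $\mathcal E^\circ$. We may therefore replace $q^\circ$ by a kernel $k$ with $1\le k\le K^\circ(y)$, where $K^\circ=K$ on $\mathcal Y_0$ and $K^\circ=1$ elsewhere. Put
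$$H(y)=4K^\circ(y)/\beta,\qquad\bar H=4c_0n,\qquad\tau(y)=\sqrt{H(y)/n}.$$
Then $1\le H\le\bar H$, $n^{-1/2}\le\tau\le1$ and $\nu\tau\le2\Phi$. It remains to prove $\mathbb E\,\mathcal E^\circ\le C\,\nu\tau$.

For the sample, or a subsample, let $(g,D)$ solve (2.1) with the kernel $k$. Define
$$B=\int\frac{d\hat\nu}{g},\qquad p(x,y)=\frac{k(x,y)}{D(x)g(y)}.$$
For all $x$ and $y$ we have $1\le g\le K^\circ$, $B\le D\le n$, and $\hat\nu\,p(x,\cdot)=\hat\mu\,p(\cdot,y)=1$.

Let $\Omega=\{\sum_{j\le n}1/K^\circ(Y_j)\ge n\beta_1/2\}$. On $\Omega$, after at most two deletions, $B\ge\beta_1/4$ and hence $p\le K^\circ/B\le H$. Chernoff's bound gives $\mathbb P(\Omega^c)\le e^{-n\beta_1/8}\le e^{-\sqrt n/8}$. Since $p\le n^2$ always, every integrand in Steps 4 and 5 is bounded by a fixed power of $n$. Thus $\Omega^c$ contributes at most $Cn^{-2}$ to each expectation, also conditionally on the $X$-sample. These terms are negligible because $\nu\tau\ge n^{-1/2}$, and we omit them.

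### Step 2: The Green function

In this step and the next we work on $\Omega$, with a sample from which at most one point has been deleted. On the disjoint union $\mathcal X\sqcup\mathcal Y$ define $\lambda=\hat\mu+\hat\nu$ and
$$\gamma(x)=\frac{B}{D(x)},\qquad\gamma(y)=\frac1{g(y)},\qquad F(x,y)=F(y,x)=\frac{k(x,y)-1}{D(x)g(y)}.$$
Set $F=0$ on pairs from the same space, and $H=\bar H$ on $\mathcal X$. Kernels act on functions by integration against $\lambda$. The definitions give
$$F1=1-\gamma,\qquad F(z,z')\le H(z')\gamma(z)\gamma(z').$$

The first identity telescopes to $\sum_{l\ge0}F^l\gamma\le1$. Let $G$ be the symmetric kernel of $\sum_{l\ge1}F^l$. Applying $\sum_{l\ge0}F^l$ to $F(\cdot,z')$ gives the first bound below. The second follows from it and $G\gamma\le1$:
$$
G(z,z')\le H(z')\gamma(z'),\qquad\int G(z,z')^2\lambda(dz')\le\bar H.\tag{B.1}
$$
Closed paths alternate between $\mathcal X$ and $\mathcal Y$. By cyclicity of the trace,
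$$
\int G(x,x)\,\hat\mu(dx)=\int G(y,y)\,\hat\nu(dy)\le\hat\nu H.\tag{B.2}
$$

For a point $Z_i$ of either sample, put $\delta_i(z)=G(z,Z_i)/n+n^{-1/2}\le2$. By (B.1) and symmetry,
$$
\sum_i\delta_i(z)^2\le C,\qquad\delta_i(y)\le2\tau(y),\qquad\delta_i(z)\le2\tau(Z_i)\ \text{ if }Z_i\in\mathcal Y.\tag{B.3}
$$

### Step 3: Deleting one observation

**Lemma B.1.** *Let $p'$ be obtained by deleting $Z_i$. Then $p/16\le p'\le16p$, and for all $x,y$,*
$$|p'(x,y)-p(x,y)|\le C\,p(x,y)\big(\delta_i(x)+\delta_i(y)\big).$$

*Proof.* Primes refer to the smaller sample. Apply Lemma A.1 with $w=\hat\mu/D$, $v=\hat\nu/(Bg)$ and $\epsilon\le4/n$. It gives
$$\varrho:=\max(B'/B,B/B')\le1+C/(n\beta_1)\le1+n^{-1/2}.$$

Put $u(x)=D'(x)/D(x)$, $u(y)=g(y)/g'(y)$ and $m=\sup\max(u,1/u)<\infty$. Let $\tilde F$ be the operator with the old kernel $F$, integrated against $\lambda'$. The measure $|\lambda'-\lambda|$ is at most $2/n$ times the sum of $\lambda$ and the unit mass at $Z_i$. Therefore
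$$|\tilde Ff-Ff|\le\phi\,\sup|f|,\qquad\phi(z):=\tfrac2n\big(F(z,Z_i)+F1(z)\big).$$

The equations for $(g',D')$ read
$$u=(B'/B)\,\gamma+\tilde Fu\ \text{ on }\mathcal X,\qquad1/u=\gamma+\tilde F(1/u)\ \text{ on }\mathcal Y.$$
To bound the reciprocals, note that for $s>0$ and $f>0$ the Cauchy–Schwarz inequality gives
$$(s\gamma+\tilde Ff)\big(\gamma/s+\tilde F(1/f)\big)\ge(\gamma+\tilde F1)^2\ge1-2\phi .$$
Consequently, both $f=u$ and $f=1/u$ satisfy, on all of $\mathcal X\sqcup\mathcal Y$,
$$f\le\varrho\gamma+Ff+3m\phi .$$

We iterate this inequality. The remainder $F^lf$ tends to zero, because $\gamma$ is bounded below on the finite support of $\lambda$. By (B.1), $G1\le\sqrt{2\bar H}$, so
$$f(z)\le\varrho+\frac{6m}{n}\Big(G(z,Z_i)+\sqrt{2\bar H}\Big)\le\varrho+\frac{18\bar H}{n}\,m=\varrho+\frac m2 .$$
Thus $m\le4$, and the first inequality then gives $\max(u,1/u)\le1+C\delta_i$. Since $p'/p=u(y)/u(x)$, the lemma follows. ∎

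### Step 4: Two probabilistic estimates

Let $Z_1,\dots,Z_n\sim P$ be one of the two samples, with empirical measure $\hat P$. For a function $f\ge0$ computed symmetrically from the data, write $f_i$ and $f_{ij}$ for its versions without $Z_i$ and without $Z_i,Z_j$.

Suppose first that $f$ has $r\in\{1,2\}$ arguments and changes by at most a constant factor under these deletions. Then
$$
\mathbb E\,P^{\otimes r}f\le C\,\mathbb E\,\hat P^{\otimes r}f.\tag{B.4}
$$
Indeed, for $r=2$,
$$\mathbb EP^{\otimes2}f\le C\,\mathbb EP^{\otimes2}f_{12}=C\,\mathbb Ef_{12}(Z_1,Z_2)\le C\,\mathbb Ef(Z_1,Z_2)\le C\,\mathbb E\hat P^{\otimes2}f.$$
The case $r=1$ is the same.

Now let $r=1$, and suppose also that $\sum_i(f_i-f)^2\le Cf^2$ and $\sum_{j\ne i}(f_{ij}-f_i)^2\le Cf^2$ pointwise. We claim that
$$
(P-\hat P)f=V+W,\qquad W=\frac1n\sum_i(f_i-f)(Z_i),\qquad\mathbb EV^2\le\frac Cn\,\mathbb E\hat Pf^2.\tag{B.5}
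$$
Put $A_i=Pf_i-f_i(Z_i)$ and $A_{ij}=Pf_{ij}-f_{ij}(Z_i)$. Then
$$V=\frac1n\sum_iP(f-f_i)+\frac1n\sum_iA_i.$$
The first term is at most $Cn^{-1/2}Pf$ in absolute value. For $i\ne j$, both $A_i$ and $A_{ij}$ have mean zero in $Z_i$, while $A_{ji}$ does not depend on $Z_i$. Hence $\mathbb EA_iA_j=\mathbb E(A_i-A_{ij})(A_j-A_{ji})$, and
$$\mathbb E\Big(\sum_iA_i\Big)^2\le\sum_i\mathbb EP\Big[f_i^2+\sum_{j\ne i}(f_i-f_{ij})^2\Big]\le Cn\,\mathbb EPf^2 .$$
Applying (B.4) to $f^2$ proves (B.5). For the $Y$-sample, the argument also holds conditionally on the $X$-sample.

### Step 5: Expansion of the residual

Put $p_2(y,y')=\int p(x,y)p(x,y')\,\mu(dx)$ and
$$\xi(x)=(\nu-\hat\nu)\,p(x,\cdot),\qquad\eta(y)=(\mu-\hat\mu)\,p(\cdot,y),\qquad\zeta(y)=(\nu-\hat\nu)\,p_2(y,\cdot).$$
The population normalizer of $g$ is $D(1+\xi)$. Its relative residual at $y$ is therefore
$$\int\frac{p(x,y)}{1+\xi(x)}\,\mu(dx)-1=\eta(y)-\zeta(y)+\int p(x,y)\frac{\xi(x)^2}{1+\xi(x)}\,\mu(dx).$$
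Since $\nu\,p(x,\cdot)=1+\xi(x)$, we obtain
$$
\mathcal E^\circ\le\nu|\eta|+\nu|\zeta|+\mu\xi^2.\tag{B.6}
$$
By Lemma B.1 and (B.3), the functions $p(x,\cdot)$ and $p(\cdot,y)$ satisfy the hypotheses of (B.5). So does $p_2(y,\cdot)$, by Minkowski's inequality.

*The term $\xi$.* Put $\bar\tau(x)=\int p(x,y)\tau(y)\,\hat\nu(dy)\le1$. Then $\mathbb E\hat\mu\bar\tau=\nu\tau$, and (B.4) gives $\mathbb E\mu\bar\tau\le C\,\nu\tau$.

For $f=p(x,\cdot)$, the bound $p\le H$ gives $\hat\nu f^2/n\le\bar\tau(x)$. Lemma B.1 and (B.3) give $|W|\le C\bar\tau(x)$. Conditionally on the $X$-sample, it follows that $\mathbb E\xi(x)^2\le C\,\mathbb E\bar\tau(x)$ for every $x$. Therefore
$$
\mathbb E\,(\mu+\hat\mu)\,\xi^2\le C\,\nu\tau.\tag{B.7}
$$

*The term $\eta$.* For $f=p(\cdot,y)$ we have $\hat\mu f^2\le H(y)$, so $\mathbb E|V|\le C\tau(y)$. Also
$$|W|\le C\tau(y)+\frac Cn\sum_ip(X_i,y)\,\delta_i(X_i).$$
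By (B.2), $n^{-1}\sum_i\delta_i(X_i)\le2\hat\nu\tau$. Integrating in $y$ and using $1+\xi\le2+\xi^2$ gives
$$\nu|W|\le C(\nu\tau+\hat\nu\tau+\hat\mu\xi^2).$$
With (B.7), this yields $\mathbb E\nu|\eta|\le C\,\nu\tau$.

*The term $\zeta$.* For $f=p_2(y,\cdot)$, the bound $p\le H$ gives
$$\hat\nu f^2\le H(y)\iint\Big[p(x,y)\int p(x,y')p(x',y')\,\hat\nu(dy')\Big]\mu(dx)\mu(dx').$$
The bracket integrates to exactly one against $\hat\mu\otimes\hat\mu$. By (B.4), $\mathbb E\hat\nu f^2\le CH(y)$, so $\mathbb E|V|\le C\tau(y)$. Lemma B.1 and (B.3) give $|W|\le C\int p(x,y)\bar\tau(x)\,\mu(dx)$. Hence
$$\nu|W|\le C\mu\big[(1+\xi)\bar\tau\big]\le C(\mu\bar\tau+\mu\xi^2),$$
and $\mathbb E\nu|\zeta|\le C\,\nu\tau$.

Substituting the three bounds into (B.6) proves the theorem. ∎

## Appendix C. Lower bounds

### C.1 Proof of Theorem 3.2

**The model.** Let $J$ be the least integer with $2^J\ge4N/\beta$. For $1\le j\le J$, let $m_j$ be the probability that $\min(\lfloor\log_2\kappa\rfloor,J)=j$. Take $\mathcal X=\{1,\dots,2^J\}\times\{\pm\}$.

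The space $\mathcal Y$ consists of triples $(j,I,\pm)$ with $m_j>0$, where $I$ is one of the $2^j$ consecutive blocks of length $2^{J-j}$ that partition $\{1,\dots,2^J\}$. Each triple has $\nu$-mass $m_j2^{-j-1}$. Set
$$q\big((t,\sigma),(j,I,\sigma')\big)=\begin{cases}2^j,&t\in I\text{ and }\sigma=\sigma',\\1,&\text{otherwise.}\end{cases}$$
Then (H) holds with $K=2^j$, and $K(Y)$ is dominated by $\kappa$. Draw independent uniform signs $\epsilon_t$, and put $\mu(t,\pm)=(1\pm\epsilon_t/2)\,2^{-J-1}$.

**Conditioning.** Let $U$ be the set of indices $t$ absent from the sample. Condition on the data and on the signs outside $U$. The signs in $U$ remain independent and uniform, while $P=P_{\tilde g}$ is fixed. Let $\bar\mu$ and $\bar{\mathcal E}$ be the conditional means of $\mu$ and $\mathcal E(\tilde g)$, and put $\bar\nu=\bar\mu P$. By Jensen's and the triangle inequalities,
$$\|\bar\nu-\nu\|\le\bar{\mathcal E},\qquad\mathbb E\|(\mu-\bar\mu)P\|\le2\bar{\mathcal E}.$$
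It suffices to bound $\bar{\mathcal E}$ from below, and we may assume $\bar{\mathcal E}\le\beta/2$.

**Bounds on the scalings.** Write $P(x,y)=a(x)q(x,y)\omega(y)$, with $\bar\mu a=1$. Then $\omega\ge\bar\nu/K$, so
$$1/a(x)\ge\sum_y\omega(y)\ge\beta-\bar{\mathcal E}\ge\beta/2.$$
It follows that $\bar\mu[a\,q(\cdot,y)]\le1+3/(2\beta)\le2/\beta$, and hence $\omega\ge\beta\bar\nu/2$. The quantities $w(I)=2^{-J-1}\sum_{t\in I\cap U}(a(t,+)+a(t,-))$ satisfy, at each level $j$,
$$2^jw(I)\le2/\beta,\qquad\sum_Iw(I)\ge1-(2/\beta)N2^{-J}\ge1/2 .$$

**The fluctuation.** Fix $y^\pm=(j,I,\pm)$ and $t\in I\cap U$. The coefficients of $\epsilon_t$ in $(\mu-\bar\mu)P(y^+)$ and $(\mu-\bar\mu)P(y^-)$ are
$$2^{-J-2}\omega(y^+)\big(2^ja(t,+)-a(t,-)\big)\quad\text{and}\quad2^{-J-2}\omega(y^-)\big(a(t,+)-2^ja(t,-)\big).$$
Their absolute values sum to at least $2^{-J-2}(2^j-1)(a(t,+)+a(t,-))\min_\pm\omega(y^\pm)$.

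The Khintchine and Cauchy–Schwarz inequalities give $\mathbb E|\sum_{t\in U}\epsilon_tc_t|\ge(2|I|)^{-1/2}\sum_{t\in I\cap U}|c_t|$. Therefore
$$
2\bar{\mathcal E}\ge c\beta\sum_{j,I}2^{(j-J)/2}\,2^jw(I)\min_\pm\bar\nu(y^\pm)\ge c\beta\Big(\frac14\sum_jm_j2^{(j-J)/2}-\frac2\beta\bar{\mathcal E}\Big).
$$
Rearranging and using $2^J<8N/\beta$ gives $\bar{\mathcal E}\ge c\beta\,\mathbb E\min\{1,\sqrt{\beta\kappa/(16N)}\}$. ∎

### C.2 Proof of Theorem 3.3(ii)

By (3.1), it suffices to treat $\operatorname{dist}$. The kernel will pair small cells in the source with small cells far out in the target. Each source cell fills its partner and releases its excess mass to the rest of the target. The total excess affects $g^\star$ near the origin, but it cannot be estimated from cells that are rarely sampled.

Put $\alpha=b/\Delta$. In Steps 1–4 we assume $\alpha<1$.

#### Step 1: The kernel

Let $\mathcal X=\mathbb B(0,2)$, let $\Pi$ be the projection onto $\mathcal X$, and set
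$$q^0(x,y)=\exp\big(-a_-(|y-x+\Pi x|-2)_+^2\big).$$
This function is Lipschitz and satisfies (Q), since $|\Pi x|\le2$ and $a_+<a_-$. For $x\in\mathcal X$ it equals $h(y)=\exp(-a_-(|y|-2)_+^2)$.

For $j\ge j_0$, where $j_0$ is large, put
$$r_j=\sqrt{j\log2/\Delta}+C_1,\qquad C_1=2(a_-+a_+)/\Delta,\qquad s_j=j^92^{-j}.$$
Choose $S_j$ to be the $d$-th power of an even integer, with
$$S_js_j\asymp j^{-d}e^{-br_j^2}=2^{-\alpha j}e^{O(\sqrt j)}.$$
This is possible because $\alpha<1$, and it gives $S_j=2^{(1-\alpha)j}e^{O(\sqrt j)}$.

The cubes $Q_j=r_je_1+(0,1/j)^d$ are disjoint. Choose also disjoint cubes $Q_j'$ of side $j^{-2}$ in $\{1<|x|<2\}$. Divide $Q_j'$ and $Q_j$ into $S_j$ equal subcubes each, and match them into *cells* $(A_i,E_i)$ with $A_i\subset Q_j'$ and $E_i\subset Q_j$. These cells form *layer* $j$ and have height $K_i=2^j$. Add one more cell with $E_0=(0,1)^d$, $K_0=1$, and $A_0$ another disjoint cube in the annulus.

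Let $\chi_i(y)$ be the distance from $y$ to $E_i^c$, divided by half the side of $E_i$. Let $A_i'$ be the cube concentric with $A_i$ of half its side. Let $\psi_i$ be a cutoff with values in $[0,1]$, supported in $A_i$, equal to one on $A_i'$, and with Lipschitz constant $C/\mathrm{side}(A_i)$. Define
$$k(x,y)=1+\sum_iK_i\psi_i(x)\chi_i(y),\qquad q(x,y)=\frac{q^0(x,y)k(x,y)}{\int q^0(x,y')k(x,y')\,dy'}.$$

For $y\in Q_j$,
$$a_-(|y|-2)^2-a_+(|y|+2)^2\ge\Delta(|y|-C_1)^2-C\ge j\log2-C.$$
Hence $2^jq^0\le Ce^{-a_+|x-y|^2}$ on $\mathcal X\times Q_j$, and $q^0k$ satisfies (Q). The normalizing integral is then bounded above and below, so $q$ satisfies (Q).

The contribution of layer $j$ to $q^0k$ has Lipschitz constant at most
$$Ce^{-a_+(r_j-2)^2}j^2S_j^{1/d}=2^{j((1-\alpha)/d-a_+/\Delta)}e^{O(\sqrt j)}.$$
This is summable when $\Delta-b<da_+$. Each $Q_j$ has volume at most one, and $\int q^0(x,y)\,dy$ does not depend on $x$. So in that case the normalizing integral is Lipschitz too, and (Lip) holds.

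#### Step 2: The marginals and their fixed point

Give each cell of layer $j$ two masses $\mu_i,\nu_i\in[s_j/2,3s_j/2]$, each family summing to $S_js_j$ over the layer. Put $\mu_0=1/4$.

The law $\mu$ spreads $\mu_i$ uniformly on $A_i'$, and spreads the remaining mass $\mu_*\ge1/2$ uniformly on $\mathbb B(0,1)$. The law $\nu$ spreads $\nu_i$ uniformly on $E_i$ for $i\ne0$, and has density proportional to $e^{-b|y|^2}$ outside the cubes $Q_j$. Conditions (R0) and (RT) hold with constants independent of the chosen masses.

On $\mathcal X\times\mathbb R^d$, the kernels $q$ and $k$ differ by the factor $h(y)$ and by a function of $x$ bounded above and below. Thus $g^\star=c^\star h\,g$, where $c^\star\asymp1$ and $g=\int k(x,\cdot)\,w(dx)$ is the fixed point for $k$, with $w$ a probability measure.

Put $w_i=w(A_i')$ and $B=\int d\nu/g$. Then $g=1+\sum_iK_iw_i\chi_i$, and (1.1) becomes
$$
\mu_i=Bw_i+\int\frac{K_iw_i\chi_i}{1+K_iw_i\chi_i}\,d\nu,\qquad B=\mu_*+\sum_iBw_i.\tag{C.1}
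$$
In particular, $B\in[1/2,1]$.

For each $B\in[1/2,1]$, the first equation has a unique solution $w_i(B)>0$. The function $w_i(B)$ decreases, while $Bw_i(B)$ increases. Put $\Psi(B)=\mu_*+\sum_iBw_i(B)$. Then $\Psi$ increases, $\Psi(B)/B$ decreases, and the true $B$ solves $\Psi(B)=B$.

Suppose that two choices of masses satisfy $\Psi'\ge\Psi+\delta$ on $[1/2,1]$, with $\delta>0$. Their roots then satisfy $B'>B$, and so $B'=\Psi'(B')\ge\Psi'(B)\ge B+\delta$. The function $w_0(\cdot)$ is the same for both choices. By (C.1), $w_0\ge1/8$ and $|dw_0/dB|\ge w_0/2$. Therefore the two true values of $w_0$ satisfy
$$
|w_0'-w_0|\ge\delta/16.\tag{C.2}
$$

For a cell of layer $j$, we claim that uniformly in $B\in[1/2,1]$,
$$
0\le Bw_i(B)-(\mu_i-\nu_i)_+\le Cs_jj^{-3}.\tag{C.3}
$$
Indeed, (C.1) says that $Bw_i-(\mu_i-\nu_i)=\int_{E_i}(1+K_iw_i\chi_i)^{-1}d\nu$, which gives the lower bound. Write the middle expression in (C.3) as $\theta s_j$. Then $K_iw_i\ge j^9\theta$. The average of $\chi_i^{-1/2}$ over $E_i$ is a finite constant, so $(1+u)^{-1}\le u^{-1/2}$ gives $\theta\le C(j^9\theta)^{-1/2}$. This proves the upper bound.

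#### Step 3: An accurate potential determines $w_0$

Suppose that one function $f$ has $\operatorname{dist}(f,g^\star)<\epsilon$ in two of these models, with $\epsilon$ small. On $E_0\cup(-E_0)$, both $h$ and $\rho_T$ are bounded below. By Markov's inequality, there are $y\in E_0$ with $\chi_0(y)\ge1/2$ and $y'\in-E_0$ at which both approximation errors are at most $C\epsilon$.

The number $f(y)h(y')/(f(y')h(y))$ does not depend on the scale of $f$. It is within $C\epsilon$ of both $1+w_0\chi_0(y)$ and $1+w_0'\chi_0(y)$. Hence
$$
|w_0-w_0'|\le C\epsilon.\tag{C.4}
$$

#### Step 4: Two priors

For large $n$, let $j\ge j_0$ be the least index with $4ns_j\le1$, so that $2^j\asymp n\log^9n$. Write $s=s_j$, $S=S_j\le2^j$ and $L=2j$. In every other layer $j'$, set all masses equal to $s_{j'}$.

Group the cells of layer $j$ into pairs. For each pair, independently, draw $l$ from the Binomial$(L,1/2)$ law, conditioned to be even under the first prior and odd under the second. Put $z=l/L-1/2$. The marginal with $n$ observations gives the two cells the masses $s(1\pm z)$. The other marginal gives each of them the mass $s$. In either case,
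$$\sum_{i\in\text{layer }j}(\mu_i-\nu_i)_+=s\sum_{\text{pairs}}|z|=:\Sigma .$$

The difference between the two prior means of a function of $l$ is $2^{1-L}$ times its $L$-th finite difference at zero. So the moments of $z$ of order less than $L$ agree. The second difference of $|l-L/2|$ equals $2$ at $l=L/2-1$ and vanishes elsewhere. Hence the two means of $|z|$ differ by
$$\frac{2^{2-L}}{L}\binom{L-2}{L/2-1}\ge L^{-2}.$$

The two means of $\Sigma$ thus differ by at least $Ss/(2L^2)$, while its standard deviation is at most $s\sqrt S$. Since $S$ grows exponentially in $j$, each prior gives probability at least $7/8$ to the models in which $\Sigma$ is within $Ss/(8L^2)$ of its mean. Call these models typical.

Take one typical model from each prior. By (C.3), the function $\Psi$ of one exceeds that of the other throughout $[1/2,1]$ by at least
$$\delta:=Ss/(8L^2)\ge n^{-\alpha}e^{-C\sqrt{\log n}}.$$
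By (C.2) and (C.4), no function is within distance $c\delta$ of both fixed points.

The likelihood of the data is a product, over pairs, of polynomials in $z$, times a factor that does not depend on the masses. The degree of each polynomial is the number of observations from the perturbed marginal in that pair. The two mixture laws therefore coincide on the event that all these numbers are below $L$. Under either law, the complement has probability at most $S(2ns)^L\le2^{-j}\le1/4$. So the two error probabilities of any test between the priors sum to at least $3/4$.

Given $\tilde g$, choose the first prior if $\tilde g$ is within distance $c\delta$ of the fixed point of one of its typical models. The errors of this test sum to at most
$$1/4+2\sup_{\mu,\nu}\mathbb P\big(\operatorname{dist}(\tilde g,g^\star)\ge c\delta\big).$$
The supremum is thus at least $1/4$. This proves the claim for $b<\Delta/2$.

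#### Step 5: The case $b\ge\Delta/2$

Use the same construction with only the cell $(A_0,E_0)$. The kernel satisfies (Q) and (Lip). Substituting $B=\int(1+w_0\chi_0)^{-1}d\nu$ into (C.1) gives
$$\mu_0=w_0+\int_{E_0}\frac{w_0(1-w_0)\chi_0}{1+w_0\chi_0}\,d\nu .$$
The right side has derivative in $(0,2]$ as a function of $w_0$, and $w_0\in[1/8,1/4]$ when $\mu_0=1/4$.

If $N\le M$, increase $\mu_0$ by $\epsilon$. Otherwise, multiply $\nu$ on $E_0$ by $1+\epsilon$. In each case, rescale the rest of the law to keep total mass one. This moves $w_0$ by at least $c\epsilon$, while the $\chi^2$-divergence per observation is at most $C\epsilon^2$. For $\epsilon=cn^{-1/2}$ with $c$ small, the errors of any test between the two models sum to at least $1/2$. Inequality (C.4) now gives the lower bound $cn^{-1/2}$. ∎

**Remark C.1.** Let $1/2<\alpha<1$, and take the kernel of Step 1 with $\mu_i=\nu_i=s_j$ in every layer. By (C.1) and (C.3), for large $j$ the optimal coupling gives $A_i'\times E_i$ mass at least $\mu_i-Bw_i\ge s_j/2$. By Cauchy–Schwarz, each such cell contributes at least $1/4$ to the squared $L^2(\mu\otimes\nu)$ norm of the coupling density. That norm is therefore infinite, although Theorem 3.3(i) gives the rate $n^{-1/2}$.
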